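# Sharp Oracle Complexity of Quasi-Sharp Variational Inequalities under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankov, Nedić and Sankar gave convergence rates for variational inequalities (VIs) with $\alpha$-symmetric, $p$-quasi sharp operators. We find the leading term, including its constant, of the number of operator calls needed to come within distance $\varepsilon$ of a solution. The worst case is over all dimensions and closed convex sets, with $L_0>0$, initial distance at most $D$, and operator norm at most $G>0$ at the solutions.

For every $p\ge1$ and fixed $\varepsilon\in(0,D)$, this number is asymptotic to $\frac2\mu\int_\varepsilon^D\Lambda(r)r^{1-p}\,dr$ as the sharpness modulus $\mu$ tends to zero. The function $\Lambda$ comes from a scalar differential equation and equals $(L_0+L_1G)e^{L_1r}$ when $\alpha=1$. For $p>2$, the same formula holds as $\varepsilon\to0$ with $\mu$ fixed. For $1<p<2$, that limit gives instead $\ln\ln(1/\varepsilon)/\ln\frac1{p-1}$, and the lower bound holds already for convex minimization over a polygon.

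The lower bounds apply to randomized methods that know all the parameters. One deterministic variant of the Popov method, which knows none of them, attains every bound.

## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex, and let $F:U\to\mathbb R^m$. We ask how many evaluations of $F$ are needed to approximate a point $u^*\in U$ satisfying
$$\langle F(u^*),u-u^*\rangle\ge0\qquad\text{for all }u\in U.\tag{1}$$

For strongly monotone Lipschitz operators, the methods of Korpelevich (1976) and Popov (1980) are optimal up to a constant factor (Zhang et al., 2022). Sharp rates are known for unconstrained linear problems (Shugart and Altschuler, 2025).

Vankov et al. (2024) weakened both assumptions. They replaced strong monotonicity by $p$-quasi sharpness, and Lipschitz continuity by $\alpha$-symmetry (Zhang et al., 2020; Chen et al., 2023), which lets the local Lipschitz constant be as large as $L_0+L_1\|F\|^\alpha$. With their stepsizes, the squared distance to the solution set decreases linearly for $p=2$ and as $k^{-2/(p-2)}$ for $p>2$. (This is the exponent in their Table 1 and appendix; their main text states $k^{-2/p}$.) For $\alpha=1$, the constants grow exponentially with the initial distance.

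Later work mostly concerns the stepsizes. Choudhury and Loizou (2025) enlarged them for root finding. Greenberg and Loizou (2026) did so under constraints, added line search, and removed the exponential factor for unconstrained strongly monotone problems. Chu et al. (2026) gave a parameter-free method with a linear rate for $p\le2$ and the rate above for $p>2$. On the side of lower bounds, Rudomanov et al. (2026) determined the complexity of unconstrained monotone problems with $\alpha=1$ up to a logarithmic factor.

| | Earlier rate for the squared distance | Optimal calls, $\mu\to0$ | Optimal calls, $\varepsilon\to0$ |
|---|---|---|---|
| $p=1$ | linear | $\sim I(\varepsilon)$, also for $\varepsilon=0$ | bounded |
| $1<p<2$ | linear | $\sim I(\varepsilon)$ | $\sim\ln\ln(1/\varepsilon)/\ln\frac1{p-1}$ |
| $p=2$ | linear | $\sim I(\varepsilon)$ | constant not determined here |
| $p>2$ | $O(k^{-2/(p-2)})$ | $\sim I(\varepsilon)$ | $\sim\frac{2(L_0+L_1G^\alpha)}{(p-2)\mu\varepsilon^{p-2}}$ |

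*Table 1: Results under Assumptions 2.1–2.3. The integral $I$ is defined in (3), and $\sim$ means that the ratio tends to one with the other parameters fixed.*

Two questions remain for the class of Vankov et al. (i) What is the best possible guarantee, including its constant? (ii) Does ignorance of the parameters make it worse? We answer both in the limits listed in Table 1.

- **A lower bound with the exact constant.** For every $p\ge1$ and $\alpha\in(0,1]$, any randomized method needs $(1-o(1))I(\varepsilon)$ calls as $\mu\to0$. The hard problems are posed on high-dimensional products of simplices.
- **The optimal order of convergence for $1<p<2$.** It is $1/(p-1)$ per call. Superlinear convergence under such growth is classical for projected gradient and proximal methods (Dunn, 1981; Luque, 1984), as is finite termination under weak sharpness (Marcotte and Zhu, 1998). We prove that no method has a higher worst-case order, even in the plane. The Korpelevich method with bounded stepsizes can need twice the optimal number of calls.
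- **No leading-order cost for unknown parameters.** A backtracking Popov method, finished by projection steps, attains all these bounds.

## 2 Assumptions on VI

Write $U^*$ for the solution set of (1), $d(u)=\operatorname{dist}(u,U^*)$, and $\ell(t)=L_0+L_1t^\alpha$. Throughout, $L_0,\mu,D,G>0$, $L_1\ge0$, $\alpha\in(0,1]$ and $p\ge1$.

**Assumption 2.1** ($\alpha$-symmetry). The operator $F$ is continuous, and
$$\|F(u)-F(v)\|\le\max_{w\in[u,v]}\ell(\|F(w)\|)\,\|u-v\|\qquad\text{for all }u,v\in U.$$

**Assumption 2.2.** The set $U$ is closed and convex, and $U^*\neq\emptyset$. The initial point $u_1\in U$ has $d(u_1)\le D$, and $\|F\|\le G$ on $U^*$.

**Assumption 2.3** ($p$-quasi sharpness). For all $u\in U$ and $u^*\in U^*$,
$$\langle F(u),u-u^*\rangle\ge\mu\,d(u)^p.$$

The norm of $F$ at a solution also enters the bounds of Vankov et al. Exponents $p<1$ can be ignored, since $\mu d(u)^p\le\|F(u)\|d(u)$ would then force $U=U^*$.

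Define the nondecreasing functions $M$ and $\Lambda$ on $[0,\infty)$ by
$$M'=\ell(M),\qquad M(0)=G,\qquad\Lambda=\ell\circ M.\tag{2}$$
Within distance $r$ of $U^*$, the operator norm is at most $M(r)$ and the local Lipschitz constant is at most $\Lambda(r)$ (Lemma A.2). For $\alpha=1$ we have $\Lambda(r)=(L_0+L_1G)e^{L_1r}$. Put
$$I(\varepsilon)=\frac2\mu\int_\varepsilon^D\frac{\Lambda(r)}{r^{p-1}}\,dr.\tag{3}$$

A *method* is given $U$, $u_1$ and all parameters. It evaluates $F$ at adaptively chosen, possibly random, points of $U$ and returns a point $\hat u$. Only calls to $F$ are counted. Let $N^*(\varepsilon)$ be the least $N$ for which some method with at most $N$ calls has $\mathbb E\,d(\hat u)\le\varepsilon$ on every problem, in every dimension, satisfying Assumptions 2.1–2.3.

**Theorem 2.4.** In each statement, all parameters except the one tending to zero are fixed.

(a) Let $p\ge1$ and $0<\varepsilon<D$. Then $N^*(\varepsilon)\sim I(\varepsilon)$ as $\mu\to0$. For $p=1$, also $N^*(0)\sim I(0)=2(M(D)-G)/\mu$.

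(b) Let $p>2$. Then, as $\varepsilon\to0$,
$$N^*(\varepsilon)\sim I(\varepsilon)\sim\frac{2(L_0+L_1G^\alpha)}{(p-2)\mu\,\varepsilon^{p-2}}.$$

(c) Let $1<p<2$ and $q=1/(p-1)$. Then $N^*(\varepsilon)\sim\ln\ln(1/\varepsilon)/\ln q$ as $\varepsilon\to0$.

The upper bounds are Theorem 4.3. The lower bounds are Theorem 5.1, Corollary 5.2 and Theorem 6.1.

As an illustration, take $\alpha=1$, $p=2$, $L_1D\ge1$ and $\mu$ small. To halve the initial distance, the Korpelevich guarantee of Vankov et al. uses on the order of $L_1D\,\Lambda(D)/\mu$ calls. The optimal number is of order $\Lambda(D)/(\mu L_1D)$. That guarantee can therefore be improved by a factor of order $(L_1D)^2$, and by no more.

## 3 Method with Adaptive Stepsizes

**Popov rounds.** Set $\bar h_1=u_1$, $e_1=0$, $\gamma_1=1$ and $\eta_k=\frac12k^{-1/4}$. The first call evaluates $F(u_1)$. Round $k\ge1$ makes one call, at $h_k$, and computes
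$$h_k=P_U(u_k-\gamma_kF(\bar h_k)),\qquad z_k=\|h_k-u_k\|+e_k,\qquad\tilde e_k=\gamma_k\|F(h_k)-F(\bar h_k)\|.$$
The round is *accepted* if $2\tilde e_k\le(1-\eta_k)z_k$. In that case
$$u_{k+1}=P_U(u_k-\gamma_kF(h_k)),\quad\bar h_{k+1}=h_k,\quad e_{k+1}=\tilde e_k,\quad\gamma_{k+1}=\gamma_k\exp(\eta_k^2).$$
Otherwise it is *rejected*: $u$, $\bar h$ and $e$ keep their values, and $\gamma_{k+1}=\gamma_k\exp(-\eta_k)$.

Backtracking for the Popov method appears in Greenberg and Loizou (2026), and slowly increasing stepsizes in Chu et al. (2026). Our factors are chosen so that the stepsize keeps up with $1/(2\Lambda)$ while only a vanishing fraction of the rounds is rejected.

**Projection steps.** Let $\Pi(x)=P_U(x-F(x))$ and $\operatorname{res}(x)=\|x-\Pi(x)\|$. Denote by $x_n$ the point of the $n$th call. This call *triggers* if
$$\operatorname{res}(x_n)\le\tau_n:=\exp(-n^{1/5}).$$
After a triggering call, the next call is made at $\Pi(x_n)$ and the Popov variables are left alone. After any other call, the next Popov round is performed.

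**Output after $N$ calls.** If some call with index in $[\sqrt N,N]$ triggered, return $\Pi(x_n)$ for the last such index $n$. Otherwise return the current iterate $u_k$.

## 4 Convergence Analysis for Popov Method

Assumptions 2.1–2.3 are in force in this section, and the proofs are in Appendix B. Constants $C$ may depend on $L_0,L_1,\alpha,p,G,D$ and on the tolerance $\zeta$ below. They do not depend on $\mu$, $\varepsilon$ or the particular problem.

We measure progress by $v_k=(d(u_k)^2+e_k^2)^{1/2}$. Part (a) of the next lemma follows the single-call analysis of Hsieh et al. (2019).

**Lemma 4.1.** Let $\bar D=5D+M(D)$.

(a) The sequence $v_k$ is nonincreasing, and every accepted round satisfies
$$v_{k+1}^2\le v_k^2-\tfrac12\eta_kz_k^2-2\gamma_k\mu\,d(h_k)^p.\tag{4}$$

(b) For all $k$, $v_k+z_k\le\bar D$. Every rejected round satisfies
$$\gamma_{k+1}\ge\frac{(1-\eta_k)^2}{2\Lambda(v_k+z_k)},\qquad z_k\le2z_{k+1}.\tag{5}$$
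Hence $\gamma_k\ge\underline\gamma:=\min\{1,1/(8\Lambda(\bar D))\}$ for all $k$.

(c) At most $CN^{3/4}$ of the first $N$ rounds are rejected.

The uniform bound $\underline\gamma$ is too crude for an exact constant. We show instead that in almost every round the stepsize is at least about $1/(2\Lambda(v_k))$. Such a round reduces $v_k^2$ by about $\mu v_k^p/\Lambda(v_k)$ or more, which leads to the integral (3).

**Theorem 4.2.** Let $\zeta>0$ and $0<\varepsilon<D$. If $v_{N+1}>\varepsilon$, then
$$N\le(1+\zeta)I(\varepsilon)+CN^{3/4}\bigl(1+\ln(D/\varepsilon)\bigr).$$

**Theorem 4.3.** In each limit of Theorem 2.4, the method of Section 3 returns a point with $d(\hat u)\le\varepsilon$ after $1+o(1)$ times the stated number of calls, uniformly over all problems. For $p=1$ and any fixed $\mu$, it returns an exact solution after a number of calls depending only on the parameters.

## 5 Lower Bound for Generalized Smooth Operators

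We use a chain in which each call reveals one new coordinate (Nemirovsky and Yudin, 1983). Flat gates and random hiding extend the bound to randomized methods, as in Woodworth and Srebro (2016) and Carmon et al. (2020).

The difficulty is that the allowance $\|\nabla F\|\le\ell(\|F\|)$ must be spent in full twice at the same point. First, $\|F\|$ must grow at the maximal rate (2) away from the solution. For $\alpha=1$, giving up a fixed fraction of this rate would change the exponent. Second, the links of the chain must have slope close to $\Lambda(r)$, or the constant is lost.

We make the two uses almost orthogonal. The growth is placed in a component normal to a face of $U$, and its gradient is spread over many coordinates. A logarithmic cutoff makes the chain sensitive to comparatively few coordinates at each point, at an arbitrarily small cost in the Jacobian.

**Theorem 5.1.** For $p\ge1$ and $0<\varepsilon<D$,
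$$\liminf_{\mu\to0}\mu N^*(\varepsilon)\ge2\int_\varepsilon^D\Lambda(r)r^{1-p}\,dr.$$
The bound holds already for problems with a unique solution on a full-dimensional product of simplices.

Since $N^*(0)\ge N^*(\varepsilon)$, the bound extends to $\varepsilon=0$. For $p>2$, rescaling turns small $\varepsilon$ into small $\mu$.

**Corollary 5.2.** For $p>2$ and fixed $\mu$,
$$\liminf_{\varepsilon\to0}\varepsilon^{p-2}N^*(\varepsilon)\ge\frac{2\ell(G)}{(p-2)\mu}.$$

Both results are proved in Appendix C.

## 6 Lower Bound for $1<p<2$

For $p<2$, the integral $I(0)$ is finite and a different obstruction governs high accuracy. A call at distance $r$ from the solution determines $F(u^*)$ up to an error of order $r$. This locates $u^*$ up to an error of order $r^q$, where $q=1/(p-1)$. We build a polygon with nested clusters of vertices on which no more can be learned.

**Theorem 6.1.** Let $1<p<2$ and fix all parameters. There is a constant $C'$ such that, for all large $N$, every method with $N$ calls has
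$$\mathbb E\,d(\hat u)\ge\exp(-C'q^N\ln N)$$
on some problem satisfying Assumptions 2.1–2.3. In this problem, $U\subset\mathbb R^2$ is a polygon and $F$ is the $L_0$-Lipschitz gradient of a convex function.

For $\zeta\in(0,1)$ and $N=\lfloor(1-\zeta)\ln\ln(1/\varepsilon)/\ln q\rfloor$, the right side exceeds $\varepsilon$ once $\varepsilon$ is small. This gives the lower bound in Theorem 2.4(c). In this regime, the second call of the Korpelevich method can be wasted entirely.

**Proposition 6.2.** Let $1<p<2$, $U=\{(x,y):|x|^p\le y\le1\}$ and $F\equiv(0,1)$. This problem is $p$-quasi sharp with $\mu=2^{-p/2}$. Started at $(x,x^p)$ with $0<x<1$, the Korpelevich method with any bounded positive stepsizes needs at least $(2-o(1))\ln\ln(1/\varepsilon)/\ln q$ calls to reach distance $\varepsilon$.

Both results are proved in Appendix D.

## 7 Concluding Remarks

We found the leading term of the oracle complexity of $\alpha$-symmetric, $p$-quasi sharp VIs as $\mu\to0$ for all $p\ge1$, and as $\varepsilon\to0$ for $1<p<2$ and $p>2$. In these limits, neither randomization nor knowledge of the parameters improves on the method of Section 3.

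Theorem 5.1 uses constraints and high dimension, and it does not cover the monotone subclass. The exact constants for unconstrained problems, for monotone operators and in fixed dimension are natural next questions.

## Appendix A: Technical Lemmas

We use the nonexpansiveness of $P_U$, the inequality $\langle x-P_Ux,y-P_Ux\rangle\le0$ for $y\in U$, and the following fact.

**Lemma A.1** (Beck, 2017, Theorem 10.9). For $u\in U$ and $g\in\mathbb R^m$, the function $\gamma\mapsto\|u-P_U(u-\gamma g)\|$ is nondecreasing on $(0,\infty)$, and its quotient by $\gamma$ is nonincreasing.

**Lemma A.2.** Under Assumptions 2.1 and 2.2, $\|F(u)\|\le M(d(u))$. Hence $F$ is $\Lambda(r)$-Lipschitz on every segment in $U$ on which $d\le r$.

*Proof.* Let $\phi(t)$ be the norm of $F$ along the unit-speed segment from a nearest solution to $u$. By Assumption 2.1, $\phi$ is Lipschitz and $\phi'\le\ell(\phi)$ almost everywhere. As $\phi(0)\le G$, we get
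$$\int_G^{\phi(t)}\frac{ds}{\ell(s)}\le t=\int_G^{M(t)}\frac{ds}{\ell(s)},$$
so $\phi(t)\le M(t)$. The second claim follows from Assumption 2.1. ∎

**Lemma A.3.** Suppose $F$ is continuous, $u^*\in U$, and $\langle F(u),u-u^*\rangle\ge\mu\|u-u^*\|^p$ on $U$. Then $U^*=\{u^*\}$.

*Proof.* Apply the inequality at $u^*+t(u-u^*)$, divide by $t$ and let $t\downarrow0$. This shows that $u^*\in U^*$. Any solution $u$ has $\langle F(u),u-u^*\rangle\le0$, so $u=u^*$. ∎

**Lemma A.4.** Let $J=(j_1,\dots,j_n)$ be uniform on $\{1,\dots,K\}^n$, with $n>N$. Consider problems with a common set $U$, a common initial point, operators $F_J$ and unique solutions $u_J^*$. Suppose that sets $Z_k(J)\subseteq U$, $1\le k\le N+1$, have the following properties.

1. For every $u\in U$, $\Pr(u\in Z_k(J)\mid j_1,\dots,j_{k-1})\le\beta$.
2. For $k\le N$, there is a function $\Phi_k$ with $F_J(u)=\Phi_k(u;j_1,\dots,j_k)$ on $U\setminus Z_k(J)$.
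3. On $U\setminus Z_{N+1}(J)$, we have $\|u-u_J^*\|\ge\Delta$.

Then every method with $N$ calls has expected error at least $(1-(N+1)\beta)\Delta$ for some $J$.

*Proof.* Projecting the output onto $U$ does not increase the error, so we may assume it lies in $U$. Fix the randomness of the method, and run it with the $k$th call answered by $\Phi_k$. Count the output as point $N+1$.

The $k$th point of this run depends only on $j_1,\dots,j_{k-1}$. With probability at least $1-(N+1)\beta$, it lies outside $Z_k(J)$ for every $k$. On that event, induction on $k$ shows that the run coincides with the true run on $F_J$, so the error is at least $\Delta$. Average over $J$ and the randomness of the method. ∎

## Appendix B: Popov Method Analysis

### Proof of Lemma 4.1

Write $s_k=\|h_k-u_k\|$, so that $z_k=s_k+e_k$.

**(a)** A rejected round leaves $v_k$ unchanged. In an accepted round, the projection inequalities for $u_{k+1}$ and $h_k$ give, for $y\in U$,
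$$\|u_{k+1}-y\|^2\le\|u_k-y\|^2-\|u_{k+1}-u_k\|^2-2\gamma_k\langle F(h_k),u_{k+1}-y\rangle,$$
$$\|u_{k+1}-u_k\|^2\ge\|u_{k+1}-h_k\|^2+s_k^2-2\gamma_k\langle F(\bar h_k),u_{k+1}-h_k\rangle.$$
Also $2\gamma_k\langle F(\bar h_k)-F(h_k),u_{k+1}-h_k\rangle\le\tilde e_k^2+\|u_{k+1}-h_k\|^2$. Combining the three inequalities,
$$\|u_{k+1}-y\|^2+\tilde e_k^2\le\|u_k-y\|^2-s_k^2+2\tilde e_k^2-2\gamma_k\langle F(h_k),h_k-y\rangle.$$
Acceptance implies
$$2\tilde e_k^2\le\tfrac12(1-\eta_k)z_k^2\le s_k^2+e_k^2-\tfrac12\eta_kz_k^2.$$
Taking for $y$ a solution nearest to $u_k$ and using Assumption 2.3 proves (4). It also gives $\|u_{k+1}-y\|\le v_k\le D$, so $\|u_{k+1}-u_k\|\le2D$.

**(b)** We have $s_1\le\|F(u_1)\|\le M(D)$. After a rejected round, Lemma A.1 gives $s_{k+1}\le s_k\le2s_{k+1}$, and hence $z_k\le2z_{k+1}$. After an accepted round, Lemma A.1 and nonexpansiveness give
$$s_{k+1}\le\exp(\eta_k^2)\,\|P_U(u_{k+1}-\gamma_kF(h_k))-u_{k+1}\|\le\exp(1/4)\,\|u_{k+1}-u_k\|\le3D.$$
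Since $e_k\le v_k\le D$, we obtain $v_k+z_k\le\bar D$.

Nonexpansiveness also gives $\|u_k-\bar h_k\|\le e_k$. The segment $[\bar h_k,h_k]$ therefore has length at most $z_k$, and $d\le v_k+z_k$ on it. By Lemma A.2, a rejected round satisfies
$$(1-\eta_k)z_k<2\tilde e_k\le2\gamma_k\Lambda(v_k+z_k)z_k.$$
As $\exp(-\eta_k)\ge1-\eta_k$, this proves (5). The stepsize decreases only at rejections, so $\gamma_k\ge\underline\gamma$.

**(c)** If $R$ of the first $N$ rounds are rejected, then
$$\ln\underline\gamma\le\ln\gamma_{N+1}\le\sum_{k\le N}\eta_k^2-R\eta_N\le\tfrac12\sqrt N-\tfrac12RN^{-1/4}.\qquad∎$$

### Proof of Theorem 4.2

Since $\Lambda$ is continuous and positive, we can fix $\theta\in(0,\frac12)$ such that
$$(1-2\theta)^{p+2}\,\frac{\Lambda((1-\theta)w)}{\Lambda((1+2\theta)w)}\ge\frac1{1+\zeta}\qquad\text{for all }w\in[0,D].\tag{6}$$
Let $H=\lceil\eta_N^{-2}\ln(2+1/(L_0\underline\gamma))\rceil$, which is of order $\sqrt N$. By enlarging $C$, we may assume $N$ is so large that $\eta_H\le\theta$.

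Call a round $k\le N$ *good* if it is accepted, $k>2H$, and
$$v_{k+1}^2\ge(1-\tfrac12\theta^2\eta_N)\,v_{k-H}^2.\tag{7}$$
The sum of $\ln(v_{k-H}^2/v_{k+1}^2)$ over $2H<k\le N$ is at most $2(H+1)\ln(D/\varepsilon)$. Each failure of (7) contributes at least $\theta^2\eta_N/2$ to this sum. Together with Lemma 4.1(c), this shows that at most $CN^{3/4}(1+\ln(D/\varepsilon))$ rounds are not good.

Let $k$ be good and put $w=v_{k-H}$. By (4) and (7), we have $v_{k+1}\ge(1-\theta)w$, and $z_j\le\theta w$ for every accepted round $j\in[k-H,k]$. We claim that
$$\gamma_k\ge\frac{(1-\theta)^2}{2\Lambda((1+2\theta)w)}.\tag{8}$$
If rounds $k-H,\dots,k-1$ were all accepted, then $\gamma_k\ge\underline\gamma\exp(H\eta_N^2)\ge1/L_0$, which implies (8). Otherwise let $j$ be the last rejected one. Round $j+1$ is accepted, so $z_j\le2z_{j+1}\le2\theta w$. Since $\gamma_k\ge\gamma_{j+1}$ and $\eta_j\le\eta_H\le\theta$, inequality (5) gives (8).

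Moreover, $d(h_k)\ge v_k-z_k\ge(1-2\theta)w$. By (4) and (8),
$$v_k-v_{k+1}\ge\frac{v_k^2-v_{k+1}^2}{2w}\ge\frac{(1-2\theta)^{p+2}\mu w^{p-1}}{2\Lambda((1+2\theta)w)}.$$
On $[v_{k+1},v_k]$ we have $\Lambda(r)r^{1-p}\ge\Lambda((1-\theta)w)w^{1-p}$. By (6), this interval contributes at least $1/(1+\zeta)$ to $I(\varepsilon)$. These intervals lie in $[\varepsilon,D]$ and do not overlap. Hence there are at most $(1+\zeta)I(\varepsilon)$ good rounds. ∎

### Proof of Theorem 4.3

By Lemma 4.1(b), every point $x$ at which a call is made has $d(x)\le\bar D+\sum_n\tau_n<\infty$. Since $\Pi$ fixes the solutions, Lemma A.2 gives
$$\operatorname{res}(x)\le C\,d(x).\tag{9}$$
In particular, $F$ is $C$-Lipschitz on the segment from $x$ to $x^+=\Pi(x)$. Let $y$ be a solution nearest to $x^+$. The projection inequality gives $\langle F(x),x^+-y\rangle\le\langle x-x^+,x^+-y\rangle$. Hence
$$\mu\,d(x^+)^p\le\langle F(x^+),x^+-y\rangle\le C\operatorname{res}(x)\,d(x^+).\tag{10}$$
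We will also use the following observation. If no call in $[\sqrt N,N]$ triggers, then the first $N$ calls complete at least $N-\sqrt N-1$ Popov rounds.

**Parts (a) and (b) with $\varepsilon>0$.** Fix $\zeta>0$ and let $N=\lceil(1+2\zeta)I(\varepsilon)\rceil$. In both limits, $N\to\infty$ and $|\ln\mu|+|\ln\varepsilon|=O(\ln N)$.

If the output is $\Pi(x_n)$, then eventually $C\operatorname{res}(x_n)\le C\exp(-N^{1/10})<\mu\varepsilon^{p-1}$. By (10), its error is at most $\varepsilon$. Otherwise the output is $u_k$ with $k=N-o(N)$, and Theorem 4.2 eventually forces $v_k\le\varepsilon$.

**A trigger occurs when $p<2$.** We claim that some call in $[\sqrt N,N]$ triggers whenever $N\ge(1+2\zeta)I(0)$ and $N$ exceeds a constant independent of $\mu$.

Suppose not. By Lemma 4.1(c), one of the completed rounds is an accepted round $k\ge N-CN^{3/4}$. Apply Theorem 4.2 to the first $k-1$ rounds with accuracy $\exp(-N^{2/9})$. Its remainder term is $O(N^{35/36})$, so $v_k\le\exp(-N^{2/9})$ for large $N$. By (4),
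$$d(h_k)\le v_k+z_k\le\bigl(1+\sqrt{2/\eta_N}\bigr)v_k.$$
Since $2/9>1/5$, inequality (9) gives $\operatorname{res}(h_k)\le\tau_N$ for large $N$. The call at $h_k$ has index in $[k,N]$ and triggers, a contradiction.

**The case $p=1$.** By the claim and (10), the output is an exact solution once, in addition, $C\exp(-N^{1/10})<\mu$. This proves finite termination for fixed $\mu$, and the bound $(1+o(1))I(0)$ as $\mu\to0$.

**Part (c).** By (9) and (10), a triggering call $n$ satisfies $\operatorname{res}(x_{n+1})\le C_\mu\operatorname{res}(x_n)^q$, where $C_\mu\ge1$ may depend on $\mu$. Choose $n_1$ such that
$$C_\mu\tau_n^q\le\tau_{n+1}\quad\text{and}\quad C_\mu^{1/(q-1)}\tau_n\le\tfrac12\qquad\text{for all }n\ge n_1.$$
By the claim, some call in $[n_1,N_1]$ triggers, where $N_1$ depends only on the parameters. All later calls then trigger. From that call on, the numbers $\omega_n=C_\mu^{1/(q-1)}\operatorname{res}(x_n)$ satisfy $\omega_n\le\frac12$ and $\omega_{n+1}\le\omega_n^q$.

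Thus $\operatorname{res}(x_N)\le2^{-q^{N-N_1}}$ for $N\ge N_1$. By (10), $\ln\ln(1/\varepsilon)/\ln q+O(1)$ calls suffice. ∎

## Appendix C: Lower Bound Analysis for Generalized Smooth Operators

### Proof of Theorem 5.1

**Step 1: constants.** Fix $\theta\in(\varepsilon/D,1)$. On $[0,D]$ define
$$\lambda(r)=\theta\Lambda(\theta^2r),\qquad\varphi(r)=\frac{\max\{r,\varepsilon\}^p}{\theta\lambda(r)},$$
and put
$$C_1=p\max_{\varepsilon/8\le r\le2D}r^{p-2},\qquad C_2=2\Lambda(D)\sqrt{\frac{\max\varphi}{\min\varphi}},\qquad\nu=C_1\mu.$$
Choose $\delta\in(0,\frac14)$ so small that $\kappa=1/(1-2\delta)$ satisfies
$$\Bigl(\frac1{\kappa^2\theta}-1\Bigr)\varepsilon^p>2\delta C_1D^2.\tag{11}$$
Then $\kappa<2$ and $\kappa\theta<1$. Next choose $B\ge2$ with
$$\delta(B^2-2)\ge1,\qquad C_2\sqrt{6/\ln B}<(1-\kappa\theta)L_0.\tag{12}$$
From now on $\mu$ is sufficiently small. The symbols $O$ and $o$ refer to $\mu\to0$. They are uniform in the point, the indices and the integer $K$ introduced below.

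Start from $0$ and apply the map $r\mapsto\sqrt{r^2+\mu\varphi(r)}$ as long as the result is at most $D$. List the values as $R_0>\dots>R_n=0$, and set $a_i=\sqrt{\mu\varphi(R_i)}$ for $0\le i\le n$. Then
$$R_i^2=\sum_{j>i}a_j^2,\qquad a_i=\Theta(\sqrt\mu),\qquad n=O(1/\mu),\qquad a_{i-1}/a_i=1+o(1).$$
Let $N$ be the last index with $R_N\ge\varepsilon/\theta$, and $N'$ the last with $R_{N'}\ge\varepsilon$. Both $N'-N$ and $n-N'$ tend to infinity. By convergence of Riemann sums,
$$\mu N=\sum_{i=1}^N\frac{R_{i-1}^2-R_i^2}{\varphi(R_i)}\longrightarrow2\theta^2\int_{\varepsilon/\theta}^D\Lambda(\theta^2r)r^{1-p}\,dr.\tag{13}$$

**Step 2: the problems.** Let $u_1=0$ and
$$U=[0,D]\times\prod_{i=1}^n\{x\in\mathbb R^K_+:\|x\|_1\le a_i\}.$$
Let $\mathbf e_0$ be the unit vector of the first factor. For $J\in\{1,\dots,K\}^n$, let $\mathbf e_i$ be the unit vector of coordinate $j_i$ in block $i$. Put $u^*=\sum_{i\ge1}a_i\mathbf e_i$, so that $\|u^*\|=R_0\le D$. Write each $u\in U$ as
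$$u=x_0\mathbf e_0+\sum_{i=1}^na_it_i\mathbf e_i+y,\qquad t_i\in[0,1],\quad y\perp\mathbf e_0,\dots,\mathbf e_n.$$

Define the gate
$$\sigma(t)=\kappa\int_0^t\min\Bigl\{1,\frac{(v-\delta)_+}{2\delta}\Bigr\}\,dv.$$
It vanishes on $[0,\delta]$ and has $\sigma(1)=1$. On $[0,1]$ it satisfies
$$0\le\sigma'\le\kappa,\qquad(\sigma')^2\le\kappa\sigma/\delta,\qquad1-\sigma(t)\le\kappa(1-t),\qquad t\le\sigma(t)+2\delta.\tag{14}$$
Let the cutoff $\chi(T)$ equal $1$ for $T\le B$, $2-\ln T/\ln B$ for $B\le T\le B^2$, and $0$ for $T\ge B^2$.

Set $s_0=1$ and $s_i=\sigma(t_i)$ for $i\ge1$, and define
$$T_i=\Bigl(\sum_{j\ge i}s_j^2\Bigr)^{1/2},\qquad\pi_i=\min\{1,T_{\min\{i,N\}}\},\qquad\rho=\Bigl(\sum_{i\ge1}a_i^2(1-s_i)^2\Bigr)^{1/2}.$$
The links of the chain are
$$c_i=\lambda(R_i)\,a_{i-1}s_{i-1}\,\chi(T_i)\quad(1\le i\le N'),\qquad c_i=0\quad(i>N').$$
The operator is
$$F(u)=\nu u-\sum_{i=1}^n\Bigl[c_i+\nu a_i\pi_i+\nu\bigl(\tfrac\varepsilon2-\rho\bigr)_+\Bigr]\mathbf e_i+\bigl(M(\theta\rho)-\nu\varepsilon\sqrt n\bigr)\mathbf e_0.\tag{15}$$

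Since $\nu\sqrt n=O(\sqrt\mu)$, we may assume $\nu\varepsilon\sqrt n\le G/2$. At $u^*$ we have $\rho=0$ and all $\pi_i=1$. All $c_i$ vanish there, because $T_{N'}\ge\sqrt{n-N'}\ge B^2$. Hence
$$\|F(u^*)\|\le\tfrac12\nu\varepsilon\sqrt n+G-\nu\varepsilon\sqrt n\le G.$$

**Step 3: quasi sharpness.** We prove that $\langle F(u),u-u^*\rangle\ge\mu r^p$, where $r=\|u-u^*\|$.

Block $i$ of $y$ has norm at most $a_i(1-t_i)$. So, when $x_0=0$,
$$r^2\le2\sum_ia_i^2(1-t_i)^2\le2D^2.\tag{16}$$
Raising $x_0$ from zero increases the inner product by at least $Gx_0/2$, and increases $\mu r^p$ by at most $\mu p(3D)^{p-1}x_0$. For small $\mu$ it therefore suffices to treat $x_0=0$. In that case
$$\langle F(u),u-u^*\rangle=\nu\|y\|^2+\nu\sum_ia_i^2(\pi_i-t_i)(1-t_i)+S+\nu\bigl(\tfrac\varepsilon2-\rho\bigr)_+\sum_ia_i(1-t_i),\tag{17}$$
where $S=\sum_ic_ia_i(1-t_i)\ge0$.

*Case (I): $T_N\ge1$.* All $\pi_i$ equal $1$, so the first two terms of (17) sum to $\nu r^2$. If $r\ge\varepsilon/8$, this is at least $\mu r^p$ by the choice of $C_1$. If $r<\varepsilon/8$, then $\rho\le\kappa r\le\varepsilon/4$. By (16), the last term of (17) is then at least $\nu\varepsilon r/8\ge\mu(\varepsilon/8)^{p-1}r\ge\mu r^p$.

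*Case (II): $T_N<1$.* Let $k\in[1,N]$ be the first index with $T_k<1$. Put
$$R=R_{k-1}\ge\varepsilon,\qquad z=\|y\|^2+\sum_{1\le i<k}a_i^2(1-t_i)^2.$$
Then $r^2\le R^2+z$. If $r>R$, the mean value theorem on $[R^2,r^2]$ gives $\mu r^p\le\mu R^p+\nu z$. For $r\le R$ this inequality is trivial.

We have $\pi_i=1$ for $i<k$. For the other indices, (14) and the Cauchy–Schwarz inequality give
$$\sum_{i\ge k}a_i^2(\pi_i-t_i)(1-t_i)\ge-\sum_{i\ge k}a_i^2(s_i+2\delta)\ge-D\max_ia_i-2\delta D^2.$$
It thus remains to show that
$$S\ge\mu R^p+\nu\bigl(2\delta D^2+D\max_ia_i\bigr).\tag{18}$$

Let $Q=\lceil\delta^{-2}\rceil$, so that $k+Q\le N'$ for small $\mu$. Let $j\le k$ be the first positive index with $T_j\le B$. Then $\chi(T_i)=1$ for $i\ge j$. We claim that
$$\Sigma:=\sum_{i=j}^{k+Q}s_{i-1}(1-s_i)\ge1-2\delta.\tag{19}$$

Suppose first that $s_l\ge1-\delta$ for some $l\in[j-1,k-1]$. Since $T_k<1$, some $l'\in[k,k+Q]$ has $s_{l'}\le\delta$. Summing $s_{i-1}(1-s_i)\ge s_{i-1}-s_i$ over $l<i\le l'$ proves (19).

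If there is no such $l$, then $j>1$ because $s_0=1$. So $T_{j-1}>B$, while $T_{k-1}^2<2$. By (12),
$$\Sigma\ge\delta\sum_{i=j}^{k-1}s_{i-1}^2=\delta\,(T_{j-1}^2-T_{k-1}^2)\ge1,$$
and (19) holds again.

For $1\le i\le k+Q$ we have $R_i\ge R-O(\sqrt\mu)$, and therefore
$$\lambda(R_i)a_{i-1}a_i=(1+o(1))\,\mu R_i^p/\theta\ge(1-o(1))\,\mu R^p/\theta.$$
With (14) and (19), this gives $S\ge(1-o(1))\mu R^p/(\kappa^2\theta)$. Since $R\ge\varepsilon$, inequality (18) follows from (11).

By Lemma A.3, $U^*=\{u^*\}$, and Assumptions 2.2 and 2.3 hold.

**Step 4: $\alpha$-symmetry.** The map $F$ is Lipschitz on the convex body $U$. It is enough to prove $\|\nabla F\|\le\ell(\|F\|)$ almost everywhere. Integration then gives Assumption 2.1 on almost every segment, and continuity gives it on all segments.

Almost everywhere, $\|\nabla T_i\|\le2/\min_ja_j$ and $\|\nabla\rho\|\le\kappa$. We split the Jacobian of (15) into three parts.

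*Terms containing $\nu$.* Their total norm is at most
$$\nu+\frac{2\nu D}{\min_ja_j}+2\nu\sqrt n=O(\sqrt\mu).$$

*Derivatives of the cutoffs.* Let $E$ be the part obtained by differentiating $\chi(T_i)$ in the links $c_i$. Its Frobenius norm satisfies
$$\|E\|_{\rm F}^2\le\frac{C_2^2}{\ln^2B}\sum_{i\ge1:\ B\le T_i\le B^2}\frac{s_{i-1}^2}{T_i^2}.$$
Since $x\le2\ln(1+x)$ on $[0,1]$, each summand is at most $2\ln(T_{i-1}^2/T_i^2)$. The indices form an interval, so these bounds telescope to at most $2\ln((B^4+1)/B^2)\le6\ln B$. Hence $\|E\|\le C_2\sqrt{6/\ln B}$.

*The main part.* What remains is $W=A+\mathbf e_0b^\top$, where
$$A=-\sum_{i=2}^{N'}\lambda(R_i)\chi(T_i)\sigma'(t_{i-1})\,\mathbf e_i\mathbf e_{i-1}^\top,\qquad b=\theta\Lambda(\theta\rho)\nabla\rho.$$
If $i\le N'$ and $\chi(T_i)>0$, the triangle inequality gives
$$\rho\ge R_{i-1}-B^2\max_ja_j\ge\theta R_i.$$
Thus $\lambda(R_i)\le\theta\Lambda(\theta\rho)$ for every nonzero term of $A$. As $A$ is a weighted shift, both $\|A\|$ and $\|b\|$ are at most $\kappa\theta\Lambda(\theta\rho)$.

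We next show that $Ab$ is small. If $A\ne0$, then $\rho\ge\theta\varepsilon$, so
$$|\langle b,\mathbf e_i\rangle|\le2\Lambda(D)a_i/\rho=O(\sqrt\mu)\qquad\text{for all }i\ge1.$$
By (14) and the Cauchy–Schwarz inequality,
$$\|Ab\|^2\le O(\mu)\sum_{i\ge2:\ T_i<B^2}s_{i-1}\le O(\mu)\sqrt{n(B^4+1)}=O(\sqrt\mu).$$
Now
$$WW^\top=AA^\top+\|b\|^2\mathbf e_0\mathbf e_0^\top+(Ab)\mathbf e_0^\top+\mathbf e_0(Ab)^\top.$$
The first two matrices are symmetric with orthogonal ranges, and the last two are $o(1)$. Therefore $\|W\|\le\kappa\theta\Lambda(\theta\rho)+o(1)$.

Adding the three parts,
$$\|\nabla F\|\le\kappa\theta\Lambda(\theta\rho)+C_2\sqrt{6/\ln B}+o(1).$$
The $\mathbf e_0$ component of (15) gives $\ell(\|F\|)\ge\Lambda(\theta\rho)-o(1)$. Since $\Lambda\ge L_0$, the required inequality follows from (12).

**Step 5: information.** Let
$$Z_k(J)=\{u\in U:t_i>\delta\text{ for some }i\ge k\}.$$
In block $i$, at most $1/\delta$ coordinates of a given point exceed $\delta a_i$. So property 1 of Lemma A.4 holds with $\beta=n/(\delta K)$.

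Let $k\le N$ and $u\notin Z_k(J)$. Then $s_i=\pi_i=0$ for $i\ge k$, $c_i=0$ for $i>k$, and $\rho\ge R_{k-1}\ge\varepsilon$. The bracket in (15) therefore vanishes for $i>k$. All remaining terms are determined by $u$ and $j_1,\dots,j_k$, which is property 2.

Property 3 holds with $\Delta=(1-\delta)R_N\ge(1-\delta)\varepsilon/\theta>\varepsilon$. For $K$ large enough, Lemma A.4 gives $N^*(\varepsilon)>N$. Use (13) and let $\theta\uparrow1$. ∎

### Proof of Corollary 5.2

Fix $0<L<\ell(G)$ and $D'>1$. Consider any problem $(U',F')$ in the class whose parameters $(L_0,L_1,G,D,\mu)$ are replaced by $(L,0,1,D',\mu\varepsilon^{p-2})$. Define
$$U=\varepsilon U'\times\{0\},\qquad F(\varepsilon u',0)=\bigl(\varepsilon F'(u'),\,G-\varepsilon\bigr).$$
The solutions correspond to each other, and all distances are multiplied by $\varepsilon$. The operator $F$ is $L$-Lipschitz and $p$-quasi sharp with modulus $\mu$.

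For small $\varepsilon$, we have $\|F\|\le G$ at the solutions, $\ell(\|F\|)\ge\ell(G-\varepsilon)\ge L$ everywhere, and $\varepsilon D'\le D$. So $(U,F)$ belongs to the original class. Solving it to accuracy $\varepsilon$ solves $(U',F')$ to accuracy $1$ with the same number of calls. Since $\mu\varepsilon^{p-2}\to0$, Theorem 5.1 gives
$$\liminf_{\varepsilon\to0}\mu\varepsilon^{p-2}N^*(\varepsilon)\ge2L\int_1^{D'}r^{1-p}\,dr.$$
Let $L\uparrow\ell(G)$ and $D'\to\infty$. ∎

## Appendix D: Lower Bound Analysis for $1<p<2$

### Proof of Theorem 6.1

**Scales.** Put $g=G/2$, $A=17\mu/g$, $c=L_0/(16Ag)$ and $K=2(N+1)$. Define
$$r_0=(4KA)^{-q},\qquad r_k=(c\,r_{k-1}/K^2)^q\quad(1\le k\le N),\qquad r_{N+1}=0,$$
and let $w_k=4KA\,r_k^{p-1}$, so that $w_0=1$.

Take $N$ so large that $r_0\le\min\{1,D/2\}$ and $K\ge2c$. We have $w_k/w_{k-1}=(r_k/r_{k-1})^{p-1}\le c\,r_{k-1}^{2-p}/K^2$. By induction, for $1\le k\le N+1$,
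$$r_k\le\frac{r_{k-1}}{2K},\qquad w_k\le\frac{w_{k-1}}{2K},\qquad w_k\le\frac{L_0r_{k-1}}{4Kg}.\tag{20}$$

**Nested intervals.** Let $X_0=[0,r_0]$, $S_0=[0,1]$ and $J\in\{1,\dots,K\}^{N+1}$. Cut $X_{k-1}$ into $K$ equal cells. Let $\hat X_k$ be cell number $j_k$ from the left, and let $X_k$ be the concentric closed interval of length $r_k$. Define $\hat S_k$ and $S_k$ in the same way, with lengths $w_k$.

The last intervals are points, $X_{N+1}=\{x_J\}$ and $S_{N+1}=\{s_J\}$. By (20), each component of $\hat X_k\setminus X_k$ has length at least $r_{k-1}/(4K)$. Likewise, each component of $\hat S_k\setminus S_k$ has length at least $w_{k-1}/(4K)$.

**The polygon.** For every $J$ and $k$, set $\xi=\min\hat S_k$ on the left component of $\hat X_k\setminus X_k$, and $\xi=\max\hat S_k$ on the right component. This defines one step function $\xi$ on $X_0$, apart from finitely many points. By backward induction on $k$, it is nondecreasing on each $X_k$, with values in $S_k$.

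Hence $f(x)=\int_0^x\xi$ is convex and piecewise linear, with $0\le f\le r_0$. Let
$$U=\{(x,y):x\in X_0,\ f(x)\le y\le r_0\},\qquad u_1=0,\qquad u_J^*=(x_J,f(x_J)).$$
The set $U$ does not depend on $J$, and its diameter is at most $D$.

For almost every $x\in X_{k-1}\setminus X_k$, the number $\xi(x)-s_J$ has the sign of $x-x_J$, and
$$|\xi(x)-s_J|\ge\frac{w_{k-1}}{4K}=A\,r_{k-1}^{p-1}\ge A|x-x_J|^{p-1}.$$
Integrating, we find that every $u=(x,y)\in U$ satisfies
$$\frac Ap|x-x_J|^p\le z:=y-f(x_J)-s_J(x-x_J)\le2r_0.\tag{21}$$

**The operator.** Let $\psi_J$ be the continuous function on $X_0$ with $\psi_J(x_J)=s_J$ such that, for $1\le k\le N+1$:

- $\psi_J=\max S_k$ on $[\min X_{k-1},\min\hat X_k]$;
- $\psi_J=\min S_k$ on $[\max\hat X_k,\max X_{k-1}]$;
- $\psi_J$ is affine on each component of $\hat X_k\setminus X_k$.

This function is nonincreasing. On a component of $\hat X_k\setminus X_k$, its slope has absolute value at most $4Kw_k/r_{k-1}\le L_0/g$, by (20). Therefore
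$$F_J(x,y)=g\,(-\psi_J(x),\,1)$$
is the $L_0$-Lipschitz gradient of a convex function, and $\|F_J\|\le G$.

We have $\|u-u_J^*\|\le2|x-x_J|+z$. By (21),
$$\|u-u_J^*\|^p\le8|x-x_J|^p+2z^p\le\Bigl(\frac{16}A+4r_0^{p-1}\Bigr)z\le\frac{17z}A=\frac{gz}\mu.$$
Monotonicity now gives
$$\langle F_J(u),u-u_J^*\rangle\ge\langle F_J(u_J^*),u-u_J^*\rangle=gz\ge\mu\|u-u_J^*\|^p.$$
By Lemma A.3, the solution is $u_J^*$ and Assumptions 2.1–2.3 hold.

**Information.** Let $Z_k(J)$ consist of the points of $U$ whose first coordinate lies in the interior of $\hat X_k$. Outside this set, $F_J$ is determined by $j_1,\dots,j_k$. Lemma A.4 applies with $\beta=1/K$ and $\Delta=r_N/(2K)$, and gives an expected error of at least $r_N/(4K)$.

Finally, $\ln(1/r_0)=O(\ln K)$ and $\ln(1/r_k)=q\ln(1/r_{k-1})+q\ln(K^2/c)$. Since $q>1$, it follows that $\ln(4K/r_N)\le C'q^N\ln N$. ∎

### Proof of Proposition 6.2

On $U$ we have $x^2+y^2\le2y^{2/p}$. Thus $\langle F(u),u\rangle=y\ge2^{-p/2}\|u\|^p$, and the solution is $0$.

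Since $F$ is constant, both halves of a Korpelevich iteration with stepsize $\gamma$ produce the projection of $(x,x^p-\gamma)$. This projection is $(x_+,x_+^p)$, where $0<x_+<x$ and
$$x-x_+=p\,x_+^{p-1}\,(\gamma+x_+^p-x^p).$$
If all stepsizes are at most $\bar\gamma$, then $x\le(1+p\bar\gamma)x_+^{p-1}$. After $k$ iterations the distance to the solution is therefore at least $\exp(-C''q^k)$, with $C''$ independent of $k$. Each iteration makes two calls, which proves the claim. ∎
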